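# When Do Adaptive Simultaneous Confidence Intervals Exist? A Dichotomy for Assumptions on the Size of the Wavelet Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simultaneous confidence intervals whose level and diameter are controlled asymptotically at each fixed function $f$. Here $f$ is a regression function observed with Gaussian errors, or a positive density, and is at least $1/2$-Hölder. For every assumption bearing only on the order of magnitude of the largest wavelet coefficient at each level, we give a necessary and sufficient condition for the existence of adaptive intervals. When the assumption is Borel, the only obstruction is a compact set of an explicit kind. We deduce that self-similarity and the polished tail condition are each the weakest possible assumption within a natural family, and that their constants need not be known. We also find the exact price of the window condition of Tribouley (2004) when its constants are unspecified.

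## 1 Introduction

Consider intervals $I_n(x)$ which should contain an unknown function at all points at once. Their level $\gamma$ can be guaranteed in two ways:

- uniformly over the model, in which case the intervals are called honest,
- or asymptotically at each fixed function $f$ of the model, that is,

$$\liminf_{n\to\infty}P_f\big(f(x)\in I_n(x),\ \forall x\big)\ge\gamma. \tag{1}$$

The intervals are adaptive if their diameter is of order $r_n(s)=(\log n/n)^{s/(1+2s)}$ whenever $f$ has regularity $s$. On the whole Hölder scale, this is impossible with either guarantee (Low, 1997; Bull, 2012). Some assumption is needed, and the problem is to know which ones will do.

Following Picard and Tribouley (2000), Tribouley (2004) assumes that a large wavelet coefficient occurs within $\rho_n$ levels of the optimal resolution, and proves (1). The procedure uses $\rho_n$ and the constants of the assumption, and it loses a power of $\log n$. Giné and Nickl (2010) obtain honest intervals under a related self-similarity condition. Bull (2012) and Chernozhukov, Chetverikov and Kato (2014) reach the exact rate when the self-similarity constants are known. For $L_2$ balls, Szabó, van der Vaart and van Zanten (2015) introduce the polished tail condition.

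Several converse results are available. Hoffmann and Nickl (2011) find the separation needed between finitely many Hölder balls of known radius. Bull (2012, Theorem 3.5) shows that a particular relaxation of his condition rules out adaptation, even in the sense of (1). Armstrong (2021) shows that honest intervals must pay for the self-similarity constant. Each of these results concerns a family of models chosen in advance. To our knowledge, no criterion has been given which decides whether a general assumption allows adaptation.

We give such a criterion for the guarantee (1). It applies to every assumption on the order of magnitude of the sequence $\max_k|\beta_{j,k}|$, which we call the profile of $f$ after a normalization. A profile is *mimicked* in a set if the set contains profiles that agree with it up to the noise level but differ from it by much more than the desired diameter. We prove that adaptive intervals exist if and only if the assumption is a countable union of bounded, relatively closed sets without mimicked points (Theorem 1). For a Borel assumption, this fails if and only if the assumption contains a bounded compact set in which the mimicked points are dense (Theorem 2). In that case, any intervals with the desired diameters have lower limiting coverage zero at some function of the model.

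The criterion has three consequences.

- Among lower bounds on the profile whose form does not depend on $s$, Bull's condition is the weakest that allows adaptation. One procedure works for all values of its constants, without logarithmic loss (Theorem 3).
- Under the window condition with unspecified constants and regularly growing windows of $\rho$ levels, the loss is exactly $2^{\rho/2}$. It cannot be avoided even if it is measured only at self-similar functions (Theorem 4).
- Among assumptions stable under slowly varying factors, the polished tail condition is the weakest under which the diameter can match the bias-variance trade-off of each function (Theorem 5).

Several tools are borrowed. The multiscale ball appears in Castillo and Nickl (2014), and our modulus is related to those of Cai and Low (2004). The mixture bound is classical (Ingster and Suslina, 2003). Selection among closed sets is the device of Dembo and Peres (1994) for testing. The tree in the proof of Theorem 2 is of Hurewicz type, as in Solecki (1994). The main step is the necessity of the criterion. We show that coverage at each function forces uniform coverage on certain product sets, and that these sets are rich enough to hide all the invisible levels of a profile at once.

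Section 2 describes the models and the assumptions. Section 3 gives the construction and the results. Section 4 contains three lemmas, and Section 5 the proofs.

## 2 Models and Assumptions

### 2.1 Models and Notation

In the regression model we observe $Y_i=f(i/n)+\sigma\epsilon_i$, $i=1,\dots,n$, with $\sigma>0$ known and independent standard Gaussian errors. In the density model we observe independent variables $X_1,\dots,X_n$ with a positive density $f$. In both cases $f$ is continuous on $[0,1]$.

A *band* is a sequence of families of closed intervals $I_n(x)$, $x\in[0,1]$, computed from the data. We write $g\in I_n$ if $g(x)\in I_n(x)$ for all $x$, and we set $|I_n|=\sup_x|I_n(x)|$. We assume that $|I_n|$ is measurable and that $\{g\in I_n\}$ is jointly measurable in $g$ and the data.

For nonnegative sequences, $u\lesssim u'$ means that $u_j\le Cu'_j$ for some $C$ and all large $j$. We write $u\asymp u'$ if $u\lesssim u'\lesssim u$. The statement $|I_n|=O_P(r_n)$ means that $\lim_{A\to\infty}\limsup_nP_f(|I_n|>Ar_n)=0$.

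We use the orthonormal basis of Cohen, Daubechies and Vial (1993), built on a $C^1$ Daubechies wavelet $\psi$ with $N$ vanishing moments and support of length $2N-1$. We write it $(\psi_{j,k})$, $j\ge j_0\ge1$, where level $j_0$ consists of the scaling functions, whose span contains the constants. Level $j$ has at most $2^{j+1}$ elements, with supports of length $O(2^{-j})$, and

$$\sum_k|\psi_{j,k}|\le C_\psi2^{j/2},\qquad\sum_k|\psi'_{j,k}|\le C_\psi2^{3j/2}. \tag{2}$$

For large $j$, level $j$ contains every function $2^{j/2}\psi(2^j\cdot-k)$ supported in $[1/8,7/8]$.

### 2.2 Estimation of f

The coefficient $\beta_{j,k}(f)=\int f\psi_{j,k}$ is estimated by $\hat\beta_{j,k}=n^{-1}\sum_i\psi_{j,k}(i/n)Y_i$ in the regression model and by $\hat\beta_{j,k}=n^{-1}\sum_i\psi_{j,k}(X_i)$ in the density model. The fit of a function $g$ is measured by

$$D_n(g)=\max_{2^j\le\sqrt n}\ \max_k\ \sqrt{n/j}\ |\hat\beta_{j,k}-\beta_{j,k}(g)|,$$

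an empty maximum being zero. The *profile* of $f$ is the sequence $b(f)$ defined by

$$b_j(f)=2^{j/2}\max_k|\beta_{j,k}(f)|.$$

By (2), $\|f\|_\infty\le C_\psi\sum_jb_j(f)$. In this normalization, the noise at level $j$ has size $v_j/\sqrt n$, where $v_j=\sqrt{j2^j}$. Note that $v_{j+1}\le2v_j$ and $\sum_{j\le J}v_j\le4v_J$.

For a nonnegative sequence $b$, put

$$T_J(b)=\sum_{j>J}b_j,\qquad e_n(b)=\inf_{J\ge j_0}\Big(\frac{v_J}{\sqrt n}+T_J(b)\Big).$$

The quantity $e_n(b)\ge n^{-1/2}$ is the best trade-off between the stochastic term and the bias bound.

The regularity index $s$ always varies in $(1/2,N)$. Let $j_s$ be the largest integer $j$ with $v_j/\sqrt n\le2^{-js}$. Then $2^{-sj_s}\asymp r_n(s)$. An $s$-Hölder function satisfies $b_j\lesssim2^{-js}$, and this bound implies $e_n(b)\lesssim r_n(s)$.

### 2.3 Functional assumptions

For an integer $M\ge1$, let $\mathcal B_M=\{b:\ 0\le b_j\le M2^{-j/2},\ \forall j\ge j_0\}$, and let $\mathcal B=\bigcup_M\mathcal B_M$. A set of profiles is called *bounded* if it lies in some $\mathcal B_M$. For $E\subset\mathcal B$, let $\mathcal F(E)$ be the set of functions with profile in $E$. In the density model, only positive densities are kept.

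We use the two norms

$$\|b\|_1=\sum_j|b_j|,\qquad\|b\|_*=\sup_j|b_j|/v_j.$$

The first measures diameters and the second measures what the data can see. For any $J$,

$$\|b-b'\|_*\le\|b-b'\|_1\le4v_J\|b-b'\|_*+T_J(b)+T_J(b'). \tag{3}$$

Topological terms refer to $\|\cdot\|_1$. Each $\mathcal B_M$ is compact, and by (3) the two norms define the same topology on it.

- **Order assumptions.** An *order assumption* is any set $\mathcal A\subset\mathcal B$ such that $b\in\mathcal A$ and $b'\asymp b$ imply $b'\in\mathcal A$.

- **Targets.** A *target* assigns to each $b\in\mathcal A$ a set $\mathcal R(b)$, possibly empty, of positive sequences. We require $\mathcal R(b)=\mathcal R(b')$ when $b\asymp b'$. Each $r\in\mathcal R(b)$ must satisfy
$$e_n(b)\lesssim r_n\qquad\text{and}\qquad\max_{n/2\le m\le n}r_m\lesssim r_n. \tag{4}$$
A band *meets the target* at $f$ if $|I_n|=O_P(r_n)$ for every $r\in\mathcal R(b(f))$.

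- **Mimicked profiles.** For $b\in E\subset\mathcal A$, with $E$ bounded, let
$$\omega(E,b,\tau)=\sup\{\|b'-b\|_1:\ b'\in E,\ \|b'-b\|_*\le\tau\}.$$
The profile $b$ is *mimicked in $E$* if $\omega(E,b,n^{-1/2})/r_n$ is unbounded for some $r\in\mathcal R(b)$.

- **Tame sets.** A subset of $\mathcal A$ is *tame* if it is bounded, relatively closed in $\mathcal A$, and none of its points is mimicked in it.

**Comments**

- The *minimax target* consists of the rates $r_n(s)$ for all $s$ such that $b_j\lesssim2^{-js}$. The *ideal target* consists of the sequences of the order of $e_n(b)$.
- By (4), replacing $n^{-1/2}$ by $An^{-1/2}$, for any fixed $A>0$, does not change the notion of a mimicked profile.
- With unspecified constants, the wavelet conditions of Tribouley (2004), Giné and Nickl (2010) and Bull (2012) are order assumptions. Conditions on the positions of the coefficients are outside our scope.

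## 3 Construction of the confidence intervals

### 3.1 Intervals on a bounded set of profiles

Let $E\subset\mathcal B_M$ and $z>0$. Define $I_n^E(x)$ as the smallest closed interval containing

$$\{g(x):\ g\in\mathcal F(E),\ D_n(g)<z\},$$

or as $\{0\}$ if this set is empty.

**Proposition 1** *For every $M$ and $\gamma<1$, one can choose $z$ such that, for all $E\subset\mathcal B_M$, all $n$ and all $f\in\mathcal F(E)$, we have $P_f(f\in I_n^E)\ge\gamma$. Moreover, with $b=b(f)$ and $A=D_n(f)+z+2M$,*

$$|I_n^E|\le8C_\psi\big(Ae_n(b)+\omega(E,b,A/\sqrt n)\big),$$

*and $A$ is bounded in probability.*

For the converse we need two families of functions, defined for $J>j_0$.

- $Q_J(b)$ is the set of functions $u$ with no coefficient at the levels $j<J$, and with $b_j/2\le b_j(u)\le2b_j$ for all $j\ge J$.
- $\mathcal P_J$ is the countable set of functions $p\ge1/2$ such that $p-1$ is a rational combination of wavelets of levels $j_0<j<J$.

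**Proposition 2** *There is $c\in(0,1]$, depending only on the basis and on $\sigma$, with the following property. Let $M\ge1$, $\gamma\in(0,1]$, and let $J$ be at least some integer $J(M,\gamma)$. Then there is a constant $C$, and for each $p\in\mathcal P_J$ and $b\in\mathcal B_M$ a probability $\mu$ on $p+Q_J(b)$, neither depending on $n$, such that*

$$\int P_f\Big(\|b'-b\|_1\le C\big(|I_n|+e_n(b)\big)\Big)\,\mu(df)\ge\gamma/2$$

*whenever $b'\in\mathcal B_M$ satisfies $\|b'-b\|_*\le c/\sqrt n$, and $P_g(g\in I_n)\ge\gamma$ for all $g\in p+Q_J(b')$. All the functions involved are positive densities.*

### 3.2 Existence of adaptive intervals

Suppose that $\mathcal A$ is the union of bounded, relatively closed sets $E_1,E_2,\dots$. We select the first one which fits the data,

$$\hat m=\min\{m:\ \exists g\in\mathcal F(E_m),\ D_n(g)<\log n\}, \tag{5}$$

with $\hat m=1$ if there is none, and we use the band $I_n^{E_{\hat m}}$. The next theorem and its proof show that, if any method succeeds, then this one succeeds for a suitable sequence $(E_m)$.

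**Theorem 1** *Consider either model, an order assumption $\mathcal A$ and a target. The following statements are equivalent.*

*(i) For every $\gamma<1$, some band satisfies (1) and meets the target at every $f\in\mathcal F(\mathcal A)$.*

*(ii) Some band satisfies $\liminf_nP_f(f\in I_n)>0$ and meets the target at every $f\in\mathcal F(\mathcal A)$.*

*(iii) $\mathcal A$ is a countable union of tame sets.*

*(iv) $\mathcal A$ is a countable union of bounded, relatively closed sets $E_m$ with the following property. For every $m$ and $\gamma<1$, some band has level at least $\gamma$ for all $n$ and all $f\in\mathcal F(E_m)$, and meets the target at every such $f$.*

When these statements hold, we say that $\mathcal A$ *allows adaptation* to the target. An *obstruction* is a nonempty, bounded, compact set $K\subset\mathcal A$ such that the points mimicked in $K$ are dense in $K$.

**Theorem 2** *An order assumption which contains an obstruction does not allow adaptation. A Borel order assumption which contains no obstruction allows adaptation.*

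**Comments**

- Condition (iii) involves only sequences. The answer is therefore the same in both models and at every confidence level.

- The band built from (5) is asymptotically honest on $\mathcal F(E_1)$. One may take for $E_1$ the class defined by the constants one believes in. If these constants are wrong, (1) still holds, but the sample size needed depends on $f$.

- There is no weakest order assumption for the minimax target. Let $\mathcal A_1$ be the set of profiles that vanish eventually. For a fixed $s$, let $\mathcal A_2=\{b:\ 0<\limsup_j2^{js}b_j<\infty\}$. By (3), each satisfies (iii), with the respective pieces $\{b\in\mathcal B_m:\ b_j=0,\ \forall j>m\}$ and $\{b\in\mathcal A_2:\ b_j\le m2^{-js},\ \forall j\}$. However, their union contains $K=\prod_j\{0,2^{-js}\}$. The points of $\mathcal A_1\cap K$ are dense in $K$, and they are mimicked by adding one term at level $j_s+1$. So $K$ is an obstruction.

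### 3.3 Weakest assumptions and price of the window

A *floor* is a sequence $(c_j)$ with values in $[0,1]$. Any set $\mathcal C$ of floors defines the order assumption

$$\mathcal A(\mathcal C)=\{b:\ c_j2^{-js}\lesssim b_j\lesssim2^{-js}\ \text{ for some }(c_j)\in\mathcal C\text{ and some }s\}.$$

Following Bull (2012), we call a floor *self-similar* if $\liminf_J\max_{J\le j\le mJ}c_j>0$ for some integer $m$.

**Theorem 3** *The assumption $\mathcal A(\mathcal C)$ allows adaptation to the minimax target if and only if every floor in $\mathcal C$ is self-similar.*

Now let $(\rho_j)$ be a positive nondecreasing sequence tending to infinity, such that $\rho_j/j$ is nonincreasing and tends to zero. Let $\mathcal T(\rho)$ be the set of profiles which satisfy, for some $s$,

$$b_j\lesssim2^{-js}\qquad\text{and}\qquad2^{-(J+\rho_J)(s+1/2)}\lesssim\max_{J\le j\le J+\rho_J}2^{-j/2}b_j. \tag{6}$$

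These are the assumptions $A_1$ and $A_2$ of Tribouley (2004), with unspecified constants and with each window indexed by its lower end. Since $\rho_j=o(j)$, the index $s$ is determined by $b$.

**Theorem 4** *For every $\gamma<1$, some band satisfies (1) and*

$$|I_n|=O_P\big(2^{\rho_{j_s}/2}\,r_n(s)\big)$$

*at every $f\in\mathcal F(\mathcal T(\rho))$, where $s$ is the index of $f$.*

*Conversely, let $\varepsilon_n\to0$ be positive, and consider a band with $\liminf_nP_f(f\in I_n)>0$ at every $f\in\mathcal F(\mathcal T(\rho))$. Then there are $s$ and $f$ with $b_j(f)\asymp2^{-js}$ at which $|I_n|$ is not $O_P(\varepsilon_n2^{\rho_{j_s}/2}r_n(s))$.*

Finally, a profile has a *polished tail* if, for some $m$, $T_{J+m}(b)\le T_J(b)/2$ for all large $J$. This is the sup-norm version of the condition of Szabó, van der Vaart and van Zanten (2015). An order assumption is *stable* if it contains $(u_jb_j)$ whenever it contains $b$, $0<u_j\le1$ and $u_{j+1}/u_j\to1$.

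**Theorem 5** *A stable order assumption allows adaptation to the ideal target if and only if all its members have polished tails. The set of all profiles in $\mathcal B$ with a polished tail is a stable order assumption.*

**Comments**

- In Theorem 3 we may take all the self-similar floors at once. This gives one band with the exact rate and no knowledge of any self-similarity constant. There is no conflict with Armstrong (2021), whose lower bound concerns honest bands. In the other direction, a single floor that is not self-similar destroys adaptation.

- The choice $\rho_n=\kappa\log_2\log n$ in Tribouley (2004) corresponds to $\rho_j=\kappa\log_2j+O(1)$. The factor obtained there is $(\log n)^{(1+2N)\kappa/2}$, and Theorem 4 shows that the right one is $(\log n)^{\kappa/2}$. The lower bound holds at functions which need no window at all. Thus a bounded window need not be known, whereas one cannot adapt to an unbounded one.

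## 4 Preliminaries

### 4.1 Exponential inequalities

**Lemma 1** *For every $M$, $P_f(D_n(f)\ge z)\to0$ as $z\to\infty$, uniformly in $n$ and $f\in\mathcal F(\mathcal B_M)$. Moreover, for $f,g\in\mathcal F(\mathcal B_M)$,*

$$\|b(g)-b(f)\|_*\le\|b(g-f)\|_*\le\big(D_n(f)+D_n(g)+2M\big)/\sqrt n. \tag{7}$$

**Proof.** Constants may depend on $M$. By (2), $\|f\|_\infty\le C$ and

$$|f(x)-f(y)|\le C\sum_j2^{-j/2}\min(1,2^j|x-y|)\le C|x-y|^{1/2}.$$

Let $2^j\le\sqrt n$. In the regression model, $\hat\beta_{j,k}$ is Gaussian with variance at most $C/n$. Its bias is the error of a Riemann sum, and is at most $C(2^{j/2}n^{-1}+2^{-j/2}n^{-1/2})\le C'/\sqrt n$.

In the density model, $\hat\beta_{j,k}$ is an unbiased mean of independent variables bounded by $C2^{j/2}$, with variance at most $C$. We apply Bernstein's inequality and use $j2^j\le n$.

In both models we obtain, for large $z$,

$$P_f\big(|\hat\beta_{j,k}-\beta_{j,k}|\ge z\sqrt{j/n}\big)\le2e^{-zj/C}.$$

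Summing over $j$ and $k$ gives the first claim. For (7), use the triangle inequality when $2^j\le\sqrt n$, and $b_j(g-f)/v_j\le2M2^{-j}$ otherwise. ∎

### 4.2 Mixtures

Let $f_0\ge1/4$ be a continuous density. Put $\langle u,u'\rangle=\sigma^{-2}\sum_iu(i/n)u'(i/n)$ in the regression model and $\langle u,u'\rangle=n\int uu'/f_0$ in the density model. Define

$$\delta_J=\Big(\prod_{j\ge J}(1+2^{-j/4})-1\Big)^{1/2},$$

which tends to zero as $J\to\infty$.

**Lemma 2** *For each $j$ in a set of integers not less than $J$, let $\mathcal U_j$ be a finite family of at least $2^{j/3}$ functions $u$ with $\int u=0$, $\|u\|_\infty\le1/4$ and $\langle u,u\rangle\le j/20$. Suppose that all these functions have pairwise disjoint supports. Draw $u_j$ uniformly from $\mathcal U_j$, independently for each $j$.*

*(a) For every event $G$, $\ |E\,P_{f_0+\sum_ju_j}(G)-P_{f_0}(G)|\le\delta_J$.*

*(b) For every $j$ and all disjoint events $(G_u)_{u\in\mathcal U_j}$, $\ E\,P_{f_0+u_j}(G_{u_j})\le\delta_J$.*

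**Proof.** Let $\Lambda_u=dP_{f_0+u}/dP_{f_0}$. The expectation of $\Lambda_u\Lambda_{u'}$ under $P_{f_0}$ equals $e^{\langle u,u'\rangle}$ in the regression model. In the density model it equals $(1+\langle u,u'\rangle/n)^n\le e^{\langle u,u'\rangle}$. Since the supports are disjoint, the second moment of the mixed likelihood ratio is at most

$$\prod_j\big(1+e^{j/20}2^{-j/3}\big)\le1+\delta_J^2.$$

This gives (a). By the Cauchy–Schwarz inequality, $P_{f_0+u}(G_u)\le e^{j/40}P_{f_0}(G_u)^{1/2}$. The average over $u$ is therefore at most $(e^{j/20}2^{-j/3})^{1/2}\le2^{-j/8}\le\delta_J$. ∎

### 4.3 Technical lemma

Put $c_\psi=\int_0^1\max_k|\psi(x-k)|\,dx>0$.

**Lemma 3** *Let $(a_j)_{j\ge L}$ be nonnegative and summable. There are signs and integers $k_j$ such that $h=\sum_{j\ge L}\pm a_j\psi(2^j\cdot-k_j)$ is supported in an interval of length $4N2^{-L}$ and satisfies $\|h\|_\infty\ge c_\psi\sum_ja_j$.*

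**Proof.** The continuous function $\sum_ja_j\max_k|\psi(2^jx-k)|$ has mean $c_\psi\sum_ja_j$ on $[0,2^{-L}]$. Choose $x_0$ where it is at least this mean. At each level, take a maximizing $k_j$ among the wavelets whose support contains $x_0$. Choose the sign that makes the term nonnegative at $x_0$. ∎

## 5 Proofs

### 5.1 Proof of Proposition 1

The set $\mathcal F(E)$ is separable and equicontinuous, so the band is measurable. By Lemma 1, we can choose $z$ with $P_f(D_n(f)<z)\ge\gamma$. This gives the level, and the same lemma shows that $A$ is bounded in probability.

Let $g\in\mathcal F(E)$ satisfy $D_n(g)<z$. By (7), $b_j(g-f)\le Av_j/\sqrt n$ for all $j$, and $\|b(g)-b\|_1\le\omega(E,b,A/\sqrt n)$. We also have $b_j(g-f)\le2b_j+|b_j(g)-b_j|$. Using the first bound up to a level $J$ and the last one beyond it, we get

$$\|g-f\|_\infty\le C_\psi\big(4Av_J/\sqrt n+2T_J(b)+\omega(E,b,A/\sqrt n)\big).$$

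It remains to minimize over $J$. ∎

### 5.2 Proof of Proposition 2

**The prior.** Take $J$ so large that $3\delta_J\le\gamma/2$ and $8MC_\psi2^{-J/2}\le1/4$. A function supported by the levels $j\ge J$, with profile in $\mathcal B_{2M}$, then has integral zero and is bounded by $1/4$. Adding it to $p$ gives a density bounded below by $1/4$.

For $J$ large, $[1/8,3/8]$ contains disjoint intervals of lengths $2^{-j/2}$, $j\ge J$. The $j$-th one contains the disjoint supports of at least $2^{j/3}$ functions $\psi(2^j\cdot-k)$. Draw $\chi_j$ uniformly among these, independently for each $j$. Let $\mu$ be the law of

$$f^*=p+\sum_{j\ge J}b_j\chi_j.$$

**Visible and hidden levels.** Put $\tau=c/\sqrt n$. Let $V$ be the set of $j\ge J$ such that $b_j>2\tau v_j$, and let $W$ be the set of the other $j\ge J$. Since $|b'_j-b_j|\le\tau v_j$,

$$b'_j/2\le b_j\le2b'_j\quad(j\in V),\qquad\max(b_j,b'_j)\le3\tau v_j\quad(j\in W). \tag{8}$$

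Let $H=\sum_{j\in W}b'_j$. Then

$$\|b'-b\|_1\le4\tau v_J+\sum_j\min(b_j,2\tau v_j)+H\le(4v_J+8)e_n(b)+H. \tag{9}$$

If $H<24\tau v_J$, the result follows from (9). Otherwise, let $L\ge J$ be the largest integer with $24\tau v_L\le H$. Then

$$H<48\tau v_L,\qquad\sum_{j\in W,\ j<L}b'_j\le12\tau v_L\le H/2.$$

**The alternative.** Apply Lemma 3 to $a_j=b'_j1_{\{j\in W\}}$, $j\ge L$. We obtain $h$ with $\|h\|_\infty\ge c_\psi H/2$. For $J$ large, at least $2^{L/3}$ translates of $h$ by multiples of $2^{-L}$ have disjoint supports in $[1/2,7/8]$. Each has profile $(a_j)$ at the levels $j\ge L$, and no other coefficient. Draw $h^*$ uniformly among them, independently of the $\chi_j$, and put

$$f_0=p+\sum_{j\in V}b_j\chi_j,\qquad g^*=f_0+\sum_{j\in W,\ j<L}b'_j\chi_j+h^*.$$

By (8), $g^*\in p+Q_J(b')$.

We now check the conditions of Lemma 2. Let $u$ be a possible value of $b_j\chi_j$ or $b'_j\chi_j$ with $j\in W$, or a possible value of $h^*$, in which case set $j=L$. Its support has length at most $4N2^{-j}$, and

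$$\|u\|_\infty\le C_\psi\min(48\tau v_j,\ 4M2^{-j/2})\le1/4.$$

Hence, for any base density bounded below by $1/4$,

$$\langle u,u\rangle\le C_0\|u\|_\infty^2(n2^{-j}+1)\le C_1(c^2j+M^22^{-j}),$$

where $C_0,C_1$ depend only on the basis and on $\sigma$. We fix $c\le1$ with $C_1c^2\le1/40$. For $J$ large, $\langle u,u\rangle\le j/20$.

**Conclusion.** Let $G=\{|I_n|\ge c_\psi H/2\}$, and condition on all the $\chi_j$. Outside $G$, the band contains at most one of the possible values of $g^*$. Lemma 2(b), with base $g^*-h^*$, gives

$$E\,P_{g^*}\big(\{g^*\in I_n\}\setminus G\big)\le\delta_J.$$

Therefore $E\,P_{g^*}(G)\ge\gamma-\delta_J$.

Next condition only on $(\chi_j)_{j\in V}$. Apply Lemma 2(a), with base $f_0$, once to $g^*$ and once to $f^*$. This gives $E\,P_{f^*}(G)\ge\gamma-3\delta_J\ge\gamma/2$. On $G$ we have $H\le2|I_n|/c_\psi$, and (9) ends the proof. ∎

### 5.3 Proof of Theorem 1

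Statement (i) clearly implies (ii). By Proposition 1 and (4), (iii) implies (iv).

#### 5.3.1 From (iv) to (i)

Let $f\in\mathcal F(\mathcal A)$, and let $m$ be the first index with $b(f)\in E_m$. Choose $M$ such that $\mathcal B_M$ contains $E_1,\dots,E_m$. These sets are relatively closed, so $b(f)$ is at $\|\cdot\|_*$-distance at least some $\delta>0$ from $E_1,\dots,E_{m-1}$. By (7), every function $g$ with profile in one of the latter sets satisfies

$$D_n(g)\ge\delta\sqrt n-D_n(f)-2M.$$

For large $n$, the index (5) thus equals $m$ on the event $\{D_n(f)<\log n\}$. The probability of this event tends to one by Lemma 1. Using the band that (iv) provides for $E_{\hat m}$ gives (i).

#### 5.3.2 From (ii) to (iii)

Take a band as in (ii), and put

$$F_k=\{g\in\mathcal F(\mathcal B):\ P_g(g\in I_n)\ge1/k,\ \forall n\ge k\}.$$

These sets cover $\mathcal F(\mathcal A)$. They are closed in $\mathcal F(\mathcal B)$ for uniform convergence. Indeed, fix $n$ and let $g_i\to g$. Then $P_{g_i}\to P_g$ in total variation. Since the intervals are closed, $\limsup_i\{g_i\in I_n\}\subset\{g\in I_n\}$, and the reverse Fatou lemma applies.

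For integers $M$, $k$, $J\ge J(M,1/k)$, and for $p\in\mathcal P_J$, let

$$E=E(M,k,J,p)=\{b\in\mathcal A\cap\mathcal B_M:\ p+Q_J(b)\subset F_k\}.$$

There are countably many such sets. We show that they cover $\mathcal A$ and are tame.

**They cover $\mathcal A$.** Let $b\in\mathcal A\cap\mathcal B_M$. Choose $J_1>j_0$ with $8MC_\psi2^{-J_1/2}\le1/4$. Since $\mathcal A$ is an order assumption, $1+Q_{J_1}(b)\subset\mathcal F(\mathcal A)$.

With the uniform topology, $1+Q_{J_1}(b)$ is a product of compact sets, one for each level. In each factor, the vectors of rational coefficients are dense. By Baire's theorem, some $F_k$ contains a nonempty open subset of this product. Such a subset contains a cylinder obtained by fixing rational coefficients at the levels below some $J$, and $J$ may be taken as large as we wish. This cylinder is $p+Q_J(b)$ with $p\in\mathcal P_J$.

**They are relatively closed.** Let $b^i\in E$ converge to $b\in\mathcal A$, and let $u\in Q_J(b)$. Define $u^i\in Q_J(b^i)$ level by level. If $b_j>0$, multiply level $j$ of $u$ by $b^i_j/b_j$. If $b_j=0$, use a single coefficient equal to $2^{-j/2}b^i_j$. By dominated convergence, $u^i\to u$ uniformly. Hence $p+u\in F_k$, and $b\in E$.

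**They have no mimicked point.** Let $b\in E$ and $r\in\mathcal R(b)$. Take $\mu$ from Proposition 2, with $\gamma=1/k$. Every $f\in p+Q_J(b)$ has $b(f)\asymp b$, so $|I_n|=O_P(r_n)$ under $P_f$. The measure $\mu$ does not depend on $n$. By the reverse Fatou lemma and dominated convergence, there is thus a constant $A$ such that, for large $n$,

$$\int P_f(|I_n|>Ar_n)\,\mu(df)<\frac1{2k}.$$

For $n\ge k$, Proposition 2 applies to every $b'\in E$ with $\|b'-b\|_*\le c/\sqrt n$. Its event must intersect $\{|I_n|\le Ar_n\}$ when $n$ is large. Consequently,

$$\omega(E,b,c/\sqrt n)\le C\big(Ar_n+e_n(b)\big)\lesssim r_n.\qquad∎$$

### 5.4 Proof of Theorem 2

Suppose that $\mathcal A$ contains an obstruction $K$ and is a union of tame sets $E_m$. By Baire's theorem, some $E_m\cap K$ has nonempty interior in $K$. This interior contains a point $b$ mimicked in $K$. For small $\tau$, all the points of $K$ within $\|\cdot\|_*$-distance $\tau$ of $b$ lie in $E_m$. So $b$ is mimicked in $E_m$, a contradiction. With Theorem 1, this proves the first claim.

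For the second claim, call a set *small* if it is covered by countably many tame sets. Suppose that $\mathcal A$ is Borel and not small. We construct an obstruction.

**Reduction.** Some $\mathcal A\cap\mathcal B_M$ is not small. Like every nonempty Borel subset of a Polish space, it is the image of a complete separable metric space $X$ under a continuous map $\pi$ (Kechris, 1995, Theorem 13.7).

Let $O$ be the union of the open subsets of $X$ with small image. It is a countable union of such sets, so $\pi(O)$ is small. Hence $X'=X\setminus O$ is closed and nonempty. If $U=U'\cap X'$ is nonempty, with $U'$ open, then $\pi(U)$ is not small: otherwise $\pi(U')\subset\pi(U)\cup\pi(O)$ would be small. From now on, open sets are relative to $X'$.

**One step.** Let $U$ be open and nonempty. The set $\overline{\pi(U)}\cap\mathcal A$ is not tame, so it contains a mimicked point $b^U$. There are then $r\in\mathcal R(b^U)$ and integers $n_i\to\infty$ such that each open set

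$$G_i=\{b':\ \|b'-b^U\|_*<2n_i^{-1/2},\ \ \|b'-b^U\|_1>i\,r_{n_i}\}$$

meets $\overline{\pi(U)}$, and therefore meets $\pi(U)$. We can choose nonempty open sets $U_i$, of arbitrarily small diameter, with $\overline{U_i}\subset U\cap\pi^{-1}(G_i)$.

**The tree.** Start from $X'$ and repeat this step. We obtain open sets $U_t$ and points $b^t\in\overline{\pi(U_t)}\cap\mathcal A$, indexed by the finite words $t$ of positive integers. We require $\operatorname{diam}U_t\le2^{-l}$ for words of length $l\ge1$.

Let $K_t$ be the closure of the set of points $b^{t'}$ with $t'$ extending or equal to $t$, and let $K=K_\emptyset$. The set $K\subset\mathcal B_M$ is compact. Each $b^t$ is mimicked in $K$, by the points $b^{ti}$, and the $b^t$ are dense in $K$.

It remains to prove that $K\subset\mathcal A$. We have $K_{ti}\subset\overline{\pi(U_{ti})}$. By the choice of the $G_i$ and by (3), these sets converge to the point $b^t$ as $i\to\infty$. It follows that

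$$K_t=\{b^t\}\cup\bigcup_iK_{ti}.$$

A point $b\in K$ is therefore either some $b^t$, or it belongs to $K_t$ for all the prefixes $t$ of an infinite word. In the second case, the sets $\overline{U_t}$ decrease to a point $x\in X'$. By continuity, $b=\pi(x)\in\mathcal A$. ∎

### 5.5 Proof of Theorem 3

In this proof and the next, $\Sigma_m=[1/2+1/m,\ N-1/m]$, and $s_0<s_1$ are fixed in $(1/2,N)$.

**Sufficiency.** For $m\ge j_0$, let $E_m$ be the set of profiles which satisfy, for some $s\in\Sigma_m$,

$$b_j\le m2^{-js}\quad(\forall j),\qquad\max_{J\le j\le mJ}2^{js}b_j\ge1/m\quad(\forall J\ge m).$$

These sets are compact, and they cover $\mathcal A(\mathcal C)$ if all the floors are self-similar. For $b\in E_m$ with index $s$, the fastest rate in the minimax target is $r_n(s)$.

Let $b'\in E_m$ have index $t$, with $\|b'-b\|_*\le n^{-1/2}$. For $j\le j_s$ we have $b'_j\le(m+1)2^{-js}$. For large $n$, the lower bound on $b'$ provides a level $j$ between $\lfloor j_s/m\rfloor$ and $j_s$ with $2^{j(s-t)}\le m(m+1)$. Thus $(s-t)j_s$ is bounded above by a constant depending only on $m$. Hence

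$$T_{j_s}(b')\le4m2^{-tj_s}\le C2^{-sj_s}.$$

Inequality (3) with $J=j_s$ gives $\omega(E_m,b,n^{-1/2})\lesssim r_n(s)$. So the sets $E_m\cap\mathcal A(\mathcal C)$ are tame.

**Necessity.** Let $(c_j)\in\mathcal C$ not be self-similar. For each $i$ there is $J_i\ge\max(i,j_0)$ such that $c_j\le2^{-i}$ for $J_i\le j\le i^2J_i$. Consider the compact set

$$K=\big\{(\theta_j2^{-js})_j:\ s_0\le s\le s_1,\ \ c_j/2\le\theta_j\le1\big\}\subset\mathcal A(\mathcal C)\cap\mathcal B_1.$$

The points with $s>s_0$, with $\theta_j>c_j/2$ for all $j$, and with $\theta_j=1$ for large $j$, are dense in $K$. We show that such a point $b$ is mimicked in $K$. Note that $\theta_j\ge\lambda c_j/2$ for some $\lambda>1$ and all $j$.

For large $i$, put $L=i^2J_i$ and $t=s-i/L\ge s_0$. Define $b'_j=b_j$ for $j\le L$ and $b'_j=2^{-jt}$ for $j>L$. For $j\le L$, we have $2^{jt}b'_j=\theta_j2^{-ij/L}\le1$. This number is at least $\theta_j2^{-1/i}\ge c_j/2$ if $j\le J_i$, and at least $2^{-i}\ge c_j$ if $J_i<j\le L$. So $b'\in K$.

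Take $n=\lfloor L2^{L(2t+1)}\rfloor$. Then

$$\|b'-b\|_*\le2^{-Lt}/v_L\le n^{-1/2},\qquad r_n(s)\asymp2^{-Ls(2t+1)/(2s+1)}.$$

Level $L+1$ gives $\|b'-b\|_1\ge2^{-(L+1)t}/2$. The ratio $\|b'-b\|_1/r_n(s)$ is thus at least a constant times $2^{L(s-t)/(2s+1)}=2^{i/(2s+1)}$. Hence $K$ is an obstruction. ∎

### 5.6 Proof of Theorem 4

**Upper bound.** We use the target $2^{\rho_{j_s}/2}r_n(s)$, which satisfies (4). For $m\ge j_0$, let $E_m$ be the set of profiles for which the two inequalities (6) hold with constant $m$, for some $s\in\Sigma_m$, all $j$ and all $J\ge m$. These sets are compact and cover $\mathcal T(\rho)$.

Let $b,b'\in E_m$ have indices $s,t$, with $\|b'-b\|_*\le n^{-1/2}$. Put $J=j_s+1$ and $L=\lceil J+\rho_J\rceil$. For $J\le j\le L$, we have $2^{-j/2}b'_j\le(m+1)\sqrt{L/n}$. For large $n$, the second inequality (6) for $b'$ then gives

$$2^{-Lt}\le m(m+1)\,v_L/\sqrt n.$$

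Also $2^{-Ls}\le v_L/\sqrt n$. By (3) at level $L$, $\|b'-b\|_1\le Cv_L/\sqrt n$, with $C$ depending only on $m$. The increments $\rho_{j+1}-\rho_j\le\rho_j/j$ are bounded, so $v_L/\sqrt n\lesssim2^{\rho_{j_s}/2}r_n(s)$. Thus $E_m$ is tame, and Theorem 1 applies.

**Lower bound.** Replace $\varepsilon_n$ by the larger sequence $\sup_m\varepsilon_m\min(1,m/n)$. It still tends to zero, and now $\varepsilon_m\le2\varepsilon_n$ for $n/2\le m\le n$. Assign the rate

$$\big(1+\varepsilon_n2^{\rho_{j_s}/2}\big)\,r_n(s)$$

to the profiles with $b_j\asymp2^{-js}$, and no rate to the others. This is a target. By Theorems 1 and 2, it suffices to find an obstruction. Let

$$K=\big\{\big(2^{j/2}2^{-(j+u_j)(s+1/2)}\big)_j:\ s_0\le s\le s_1,\ \ 0\le u_j\le\rho_j\big\}.$$

This is a compact subset of $\mathcal T(\rho)\cap\mathcal B_1$. The points with $s>s_0$, with $u_j<\rho_j$ for all $j$, and with $u_j=0$ for large $j$, are dense in it. Fix such a point $b$.

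For large $L$, define $t\ge s_0$ by $(L+\rho_L)(t+1/2)=L(s+1/2)$. Let $b'$ have the parameters $t$ and $(u'_j)$, where

$$j+u'_j=(j+u_j)(1+\rho_L/L)\quad(j\le L),\qquad j+u'_j=\max(j,L+\rho_L)\quad(j>L).$$

If $j\le L$ and $u_j=0$, then $u'_j=j\rho_L/L\le\rho_j$. For the finitely many $j$ with $u_j>0$, we have $u'_j\to u_j<\rho_j$ as $L\to\infty$. If $j>L$, then $u'_j\le\rho_L\le\rho_j$. So $b'\in K$ for large $L$.

Take $n=\lfloor L2^{L(2s+1)}\rfloor$, so that $j_s\le L$ and $r_n(s)\asymp2^{-Ls}$. The profiles $b$ and $b'$ agree up to level $L$. Beyond it, both are at most $2^{j/2}2^{-L(s+1/2)}\le v_j/\sqrt n$. Hence $\|b'-b\|_*\le n^{-1/2}$. On the other hand, at $j=\lceil L+\rho_L\rceil$,

$$b'_j-b_j\ge\big(2^{-N}2^{\rho_L/2}-1\big)2^{-Ls}.$$

The ratio of this quantity to the target tends to infinity. So $b$ is mimicked in $K$. ∎

### 5.7 Proof of Theorem 5

**Stability.** Let $b$ have a polished tail with parameter $m$, and let $b'_j\asymp u_jb_j$ with $u_{j+1}/u_j\to1$. For large $J$, cut the levels $j>J$ into consecutive blocks of length $m$, numbered from zero. Block zero carries at least half of $T_J(b)$, and block $i$ carries at most $2^{-i}T_J(b)$. On block $i$, $u_j/u_J$ lies between $(2/3)^{i+1}$ and $(3/2)^{i+1}$. Therefore

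$$T_{J+km}(b')\le C(3/4)^k\,T_J(b'),$$

with $C$ independent of $J$ and $k$. So $b'$ has a polished tail, which proves the last claim of the theorem.

**Sufficiency.** For $m\ge j_0$, the sets

$$E_m=\{b\in\mathcal B_m:\ T_{J+m}(b)\le T_J(b)/2,\ \forall J\ge m\}$$

are compact and cover the profiles with a polished tail. Let $b,b'\in E_m$ with $\|b'-b\|_*\le n^{-1/2}$. For $J\ge m$,

$$T_J(b')\le2\sum_{J<j\le J+m}b'_j\le2T_J(b)+8v_{J+m}/\sqrt n.$$

Insert this in (3) and minimize over $J\ge m$. This restriction on $J$ changes $e_n(b)$ only by a bounded factor. Hence $\omega(E_m,b,n^{-1/2})\lesssim e_n(b)$, and Theorem 1 applies.

**Necessity.** Let $b\in\mathcal A$ not have a polished tail. For each $i$, there are arbitrarily large $J$ with $T_{J+i^2}(b)>T_J(b)/2$. Cut $(J,J+i^2]$ into $i$ windows of length $i$ and keep the one with the smallest sum. We obtain successive disjoint windows $W_i=(J_i,J_i+i]$ such that

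$$\sum_{j\in W_i}b_j\le t_i/i,\qquad\text{where }t_i=T_{J_i+i}(b)>0.$$

Let $u^i$ be the sequence which equals $1$ up to $J_i$, decreases geometrically to $1/i$ on $W_i$, and is constant afterwards. For a binary sequence $z$, put $b^z=b\prod_i(u^i)^{z_i}$. Since $i^{-1/i}\to1$, stability gives $b^z\in\mathcal A$. The map $z\mapsto b^z$ is continuous, so its range $K$ is compact, and it is bounded.

The sequences $z$ with infinitely many ones are dense. Fix one of them, and take a large $i$ with $z_i=1$. Let $z'$ agree with $z$ before $i$ and vanish from $i$ on, and put $\lambda=\prod_{l<i}l^{-z_l}$. The profiles $b^z$ and $b^{z'}$ agree up to $J_i$. Beyond it, $b^z_j\le b^{z'}_j=\lambda b_j$, and $b^z_j\le\lambda b_j/i$ after $W_i$.

Let $n$ be the largest integer with $v_{J_i}/\sqrt n\ge\lambda t_i/i$. It tends to infinity with $i$. The two profiles differ by at most $\lambda t_i/i$ at each level of $W_i$. At each later level they differ by at most $\lambda t_i$, and there $v_j\ge2^{i/2}v_{J_i}\ge iv_{J_i}$. Hence $\|b^{z'}-b^z\|_*\le n^{-1/2}$. Moreover,

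$$\|b^{z'}-b^z\|_1\ge(1-1/i)\lambda t_i,\qquad e_n(b^z)\le\frac{v_{J_i}}{\sqrt n}+T_{J_i}(b^z)\le\frac{4\lambda t_i}{i}.$$

The ratio is at least $(i-1)/4$. So $b^z$ is mimicked in $K$, and $K$ is an obstruction. ∎
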